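\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathsf{P}}
\DeclareMathOperator{\gap}{gap}
\tikzset{vertex/.style={circle,draw,fill=white,inner sep=0pt,minimum width=1ex}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Hardness of Recognizing Ideal Path Clutters of Signed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum multicut problem on a signed graph is to remove positive edges of least total capacity such that no positive path joins the ends of a negative edge.
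This paper studies when its linear programming relaxation is tight for all capacities, that is, when the clutter of terminal paths is ideal.
Lange characterized a stronger property, flow-partitionability, by forbidden minors for positive trees and positive circuits.
We prove lower bounds that limit any such theory for the path clutter.
Its idealness is coNP-complete to decide, even if the positive subgraph has only one vertex of degree larger than two, and also if the whole signed graph is planar.
There are $2^{\Theta(n^2)}$ minimally non-ideal path clutters with at most $n$ elements, already for series-parallel positive subgraphs.
For general signed graphs on $N$ vertices, it is NP-hard to distinguish those with an exact integer max-multiflow-min-multicut relation from those with integrality gap $\Omega(\log N)$ for some capacities.
This factor is best possible up to a constant.
\end{abstract}

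\section{Introduction}

A linear programming (LP) relaxation of an NP-hard problem is sometimes tight for a structural reason that does not depend on the objective function.
One would like to describe this structure and to recognize it in a given input.
In this paper we ask how far that is possible for the standard relaxation of the minimum multicut problem.

An instance of minimum multicut is a signed graph whose positive edges carry capacities and whose negative edges specify terminal pairs.
The problem is the special case of weighted correlation clustering in which the ends of every negative edge must be placed in different clusters, cf.\ \citep{Demaine2006}.
The dual of its relaxation is the maximum multiflow problem.
Tightness for all capacities therefore means that the max-flow-min-cut theorem extends to the given network.

\citet{Lange2020} approached this property through the \emph{flow clutter}, which consists of the circuits with exactly one negative edge.
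He called a signed graph \emph{flow-partitionable} if this clutter is ideal.
He showed that odd flow-stars are the only obstructions if the positive subgraph is a tree, and odd flow-circuits of length at least five if it is a circuit.
Flow-partitionability is sufficient for an exact max-multiflow-min-multicut relation, but not necessary.
The relation is equivalent to idealness of a minor of the flow clutter, the clutter of terminal paths or \emph{path clutter}.
In his Section~5.4, Lange considers working with the path clutter instead and gives an example with eight elements to show that more minors would have to be forbidden.
This leaves open whether a longer but still manageable list would do.

We show that the difference is much larger than this example suggests.
After introducing the gap of a signed graph in Section~\ref{sec:multicut} and our tools in Section~\ref{sec:clutters}, we prove three lower bounds in Section~\ref{sec:idealness}.
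First, idealness of the path clutter is coNP-complete to decide if the positive subgraph consists of paths and circuits glued at one vertex, a class that lies just beyond stars and circuits.
The same holds for planar signed graphs, the class that Lange proposed to study next.
So in neither class is there a characterization that can be tested in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.
Second, series-parallel positive subgraphs require $2^{\Theta(n^2)}$ forbidden minors with at most $n$ elements.
Up to the constant in the exponent, this is the number of all path clutters of that size.
Third, for general signed graphs on $N$ vertices, it is NP-hard to tell apart the two extremes: an exact integer min-max relation for all capacities, and a gap of $\Omega(\log N)$ for some capacities.
For planar or series-parallel positive subgraphs, the same construction shows that the threshold for approximating the gap is exactly the worst-case gap of the class.
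All proofs are given in the Appendix.

\section{Related Work}

The multicut relaxation is tight for one terminal pair \citep{Ford1956} and for two \citep{Hu1963}.
For $k$ pairs, \citet{Garg1996} showed that its worst-case gap is $\Theta(\log k)$.
For planar positive subgraphs the worst-case gap is a constant \citep{Tardos1993}, and it is at least $16/7$ already for cacti \citep{Kalantarzadeh2025}.
These results concern the worst member of a class, whereas we consider the gap of a given signed graph.
Structural results on exact min-max relations are due to \citet{Apollonio2009} for paths in a tree, to \citet{Cornaz2011} for series-parallel signed graphs and to \citet{Lange2020}.

The closest hardness result is due to \citet{Ding2008}.
They proved that idealness is coNP-complete to decide for 0--1-matrices with two ones per column, by characterizing the graphs whose edge cover system is integral.
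Their theorem does not apply directly to path clutters, because a network that contains prescribed terminal paths usually contains unintended ones as well.
Our first reduction uses matrices of their type and shows how to realize them without unintended members.

The recognition problem has also been studied for the cut condition, which concerns the routing of prescribed demands.
\citet{Chakrabarti2012} characterized its sufficiency in undirected series-parallel networks.
For directed networks, \citet{Poremba2025} proved that sufficiency is coNP-hard to decide with two commodities, and \citet{Debgupta2026} proved coNP-completeness for a hierarchy of four such conditions.
We know of no earlier hardness result for recognizing the max-multiflow-min-multicut relation in undirected networks.

We use two known hard problems: finding a path that avoids forbidden pairs \citep{Gabow1976,Kolman2009} and finding a noncrossing circuit in a drawing \citep{Kratochvil1991}.
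The idea of producing minimally non-ideal clutters by adding members to an odd hole goes back to \citet{Cornuejols1994}.

\section{Minimum Multicut and the Gap of a Signed Graph}
\label{sec:multicut}

Let $G=(V,E^+,E^-)$ be a loopless signed graph with positive subgraph $G^+=(V,E^+)$.
Paths and circuits have no repeated vertices and are identified with their edge sets.
A \emph{terminal path} is a path in $G^+$ between the ends of a negative edge.
A \emph{multicut} is a subset of $E^+$ that meets every terminal path.
We write $x(S)=\sum_{e\in S}x_e$.

For capacities $c\in\Z_{\geq0}^{E^+}$, let $\tau(c)$ be the least capacity of a multicut and let
\begin{align}
\tau^*(c)=\min\{c^\top x \mid x\geq0,\ x(P)\geq1 \text{ for every terminal path } P\}. \label{eq:lp}
\end{align}
A \emph{multiflow} assigns nonnegative weights to terminal paths such that the paths through any edge $e$ have total weight at most $c_e$.
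By LP duality, the largest total weight of a multiflow is $\tau^*(c)$.
Let $\nu(c)$ be the largest total weight of an integer multiflow, so that $\nu(c)\leq\tau^*(c)\leq\tau(c)$.

\begin{defn}[Gap]
The \emph{gap} of $G$ is
\[
\gap(G)=\sup\{\tau(c)/\tau^*(c)\mid c\in\Z_{\geq0}^{E^+},\ \tau^*(c)>0\},
\]
and $\gap(G)=1$ if there is no terminal path.
An algorithm \emph{approximates the gap within a factor} $\alpha$ if it returns a number between $\gap(G)/\alpha$ and $\gap(G)$.
\end{defn}

By the theorem of \citet{Garg1996}, we have $\gap(G)=O(\log|V|)$.
Hence the algorithm that always returns $1$ approximates the gap within a factor $O(\log|V|)$.

\section{Ideal Clutters and the Path Clutter}
\label{sec:clutters}

In this section we recall the facts about clutters that we need, see \citep{Schrijver2003}.
We then describe two situations in which the path clutter can be controlled.

\subsection{Clutters and Min-Max Relations}

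A \emph{clutter} $\C$ is a family of pairwise incomparable subsets of a finite set of elements.
It is \emph{ideal} if the polyhedron
\[
\poly(\C)=\{x\geq0\mid x(C)\geq1\text{ for all }C\in\C\}
\]
is integral.
Define $\nu$, $\tau^*$ and $\tau$ as above, with the members of $\C$ in place of terminal paths.
Then $\C$ is ideal if and only if $\tau^*(c)=\tau(c)$ for all $c$.
It is \emph{Mengerian} if $\nu(c)=\tau(c)$ for all $c$.
By a theorem of \citet{Edmonds1977}, it suffices for this that $\nu(c)=\tau^*(c)$ for all $c$.

The \emph{deletion} $\C\backslash e$ consists of the members that avoid $e$, and the \emph{contraction} $\C/e$ consists of the minimal sets $C\setminus\{e\}$ with $C\in\C$.
Repeating these operations gives the \emph{minors} of $\C$.
Minors of ideal clutters are ideal and minors of Mengerian clutters are Mengerian \citep{Seymour1977}.
A non-ideal clutter whose proper minors are all ideal is \emph{minimally non-ideal (MNI)}.

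\subsection{The Path Clutter}

\begin{defn}[Path Clutter]
The \emph{path clutter} $\P(G)$ has the elements $E^+$, and its members are the inclusion-wise minimal terminal paths of $G$.
\end{defn}

In the notation of \citet{Lange2020}, this is the minor $\F/E^-$ of the flow clutter $\F$.
The polyhedron $\poly(\P(G))$ is the feasible region of \eqref{eq:lp}, so $\P(G)$ is ideal if and only if $\gap(G)=1$.

\begin{lem}\label{lem:conp}
Deciding whether $\P(G)$ is ideal for a given signed graph $G$ is in coNP.
\end{lem}

Our first tool is a direct consequence of the max-flow-min-cut theorem.

\begin{lem}\label{lem:cutvertex}
Let $G^+$ be the union of two graphs $G_1$ and $G_2$ that share only a vertex $z$.
If every negative edge joins $G_1-z$ to $G_2-z$, then $\P(G)$ is Mengerian.
\end{lem}

Our second tool connects two elements of the clutter by a chain of members of size two.
It does so without opening a new route for any other terminal pair.

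\begin{defn}[Wire]
Let $e=uu'$ and $f=vv'$ be distinct positive edges and let $k\geq5$.
To add a \emph{wire of length $k$} from $e$ to $f$, \emph{attached} at $u$ and $v$, take new vertices $y_1,\dots,y_{k-1}$ and put $y_{-1}=u'$, $y_0=u$, $y_k=v$ and $y_{k+1}=v'$.
Add the positive edges $w_i=y_{i-1}y_i$ for $1\leq i\leq k$ and the negative edges $y_{i-1}y_{i+1}$ for $0\leq i\leq k$.
With $w_0=e$ and $w_{k+1}=f$, the sets $\{w_i,w_{i+1}\}$ for $0\leq i\leq k$ are the \emph{links} of the wire.
\end{defn}

We allow $u=v$. See Figure~\ref{fig:gadgets}~(a) for an example.

\begin{lem}\label{lem:wires}
Let $T$ be a signed graph such that $T^+$ is a forest, and let $G$ arise from $T$ by adding wires between positive edges of $T$.
Then $\P(G)$ consists of the minimal sets among the terminal paths of $T$ and the links.
In particular, it does not depend on the ends at which the wires are attached.
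\end{lem}

\begin{figure}[t]
\centering
(a)
\begin{tikzpicture}[baseline=0.3cm]
\foreach \i/\y in {0/0.9,1/0,2/0.9,3/0,4/0.9,5/0,6/0.9,7/0}
  \node[vertex] (y\i) at (0.65*\i,\y) {};
\draw[thick] (y0) -- node[left] {$e$} (y1) -- (y2) -- (y3) -- (y4) -- (y5) -- (y6) -- node[right] {$f$} (y7);
\draw[dashed] (y0) -- (y2) -- (y4) -- (y6) (y1) -- (y3) -- (y5) -- (y7);
\node[below] at (y1) {$u$};
\node[above] at (y6) {$v$};
\end{tikzpicture}
\hspace{1.2cm}
(b)
\begin{tikzpicture}[baseline=-0.1cm]
\node[vertex] (z) at (0,0) {};
\foreach \i/\x/\y in {1/-1/1,2/1/1,3/1/-1,4/-1/-1} {
  \node[vertex] (m\i) at (0.9*\x,0.5*\y) {};
  \node[vertex] (l\i) at (1.8*\x,\y) {};
  \draw[thick] (z) -- (m\i) -- (l\i);
  \node at (0.35*\x,0.45*\y) {$p_\i$};
  \node at (1.5*\x,0.55*\y) {$a_\i$};
}
\draw[dashed] (l1) -- (l2) (l3) -- (l4) (m2) -- (m3) (m4) -- (m1);
\end{tikzpicture}
\caption{(a) A wire of length five. (b) The piece for a pair of edges. Negative edges are drawn dashed.}
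\label{fig:gadgets}
\end{figure}

\section{Idealness of Path Clutters}
\label{sec:idealness}

We now present the lower bounds, beginning with the most restricted graphs.

\subsection{Positive Bouquets and Planar Graphs}

A \emph{bouquet} is a connected graph with at most one vertex of degree larger than two.
The positive subgraphs of flow-stars and flow-circuits are bouquets.

We reduce from a problem about forbidden pairs.
A \emph{paired graph} $(\Gamma,\Pi)$ consists of a loopless plane graph $\Gamma$ with all degrees in $\{2,3,4\}$ and a set $\Pi$ of disjoint pairs of edges.
For each pair, the drawing includes a simple curve between inner points of its two edges.
These curves are disjoint and do not otherwise meet $\Gamma$.
A circuit of $\Gamma$ is \emph{admissible} if it contains at most one edge of each pair.

\begin{lem}\label{lem:paired}
It is NP-hard to decide whether a paired graph has an admissible circuit of odd length.
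\end{lem}

From $(\Gamma,\Pi)$ we build a signed graph out of disjoint \emph{pieces}, which are then joined by wires.
\begin{enumerate}[(i)]
\item The piece for a vertex $v$ is a positive path $R_v$ of length $\deg(v)$ with a negative edge between its ends.
The edges of $R_v$ are called \emph{ports} and are assigned bijectively to the edges of $\Gamma$ at $v$.
The \emph{center} of the piece is an inner vertex of $R_v$ within distance two of both ends.
\item The piece for a pair $\pi=\{\varepsilon,\eta\}$ consists of four positive paths $\{p_i,a_i\}$, $1\leq i\leq4$, whose first edges $p_i$ start at a common \emph{center}.
It has four negative edges, placed such that the terminal paths are
\[
R_\varepsilon=\{a_1,p_1,p_2,a_2\},\quad R_\eta=\{a_3,p_3,p_4,a_4\},\quad S_\pi=\{p_2,p_3\},\quad S'_\pi=\{p_4,p_1\}.
\]
Its ports are $a_1,\dots,a_4$, see Figure~\ref{fig:gadgets}~(b).
\item If an edge $\varepsilon=uv$ of $\Gamma$ is in no pair, we join its ports in $R_u$ and $R_v$ by a wire of length five.
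Otherwise we join one of them to one port of $R_\varepsilon$ by a wire of length five, and the other to the other port of $R_\varepsilon$ by a wire of length six.
\end{enumerate}
By Lemma~\ref{lem:wires}, the path clutter consists of the sets $R_v$, $R_\varepsilon$, $S_\pi$, $S'_\pi$ and the links.
We denote it by $\C(\Gamma,\Pi)$.
The purpose of the piece for $\pi$ is that flow on both $R_\varepsilon$ and $R_\eta$ can be moved to $S_\pi$ and $S'_\pi$.
The next lemma can also be derived from the edge cover characterization of \citet{Ding2008}. We give a direct proof.

\begin{lem}\label{lem:dichotomy}
If $(\Gamma,\Pi)$ has an admissible circuit of odd length, then $\C(\Gamma,\Pi)$ is non-ideal.
Otherwise it is Mengerian.
\end{lem}

Lemma~\ref{lem:wires} leaves enough freedom to realize this clutter in two different ways.

\begin{thm}\label{thm:conp}
Deciding whether $\P(G)$ is ideal is coNP-complete on each of the following two classes:
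\begin{enumerate}[(i)]
\item signed graphs $G$ such that $G^+$ is a bouquet,
\item signed graphs $G$ such that $(V,E^+\cup E^-)$ is planar.
\end{enumerate}
On each class it is NP-hard to distinguish non-ideal from Mengerian path clutters, even if all members have at most four elements.
\end{thm}

\subsection{Positive Series-Parallel Graphs}

Next we count forbidden minors. This bound needs no assumption from complexity theory.
We call a graph \emph{series-parallel} if it has no $K_4$ minor.

Let $m\geq1$ and $J\subseteq\{1,\dots,m\}\times\{m+1,\dots,2m\}$.
Start with a positive path $U$ with vertices $s_0,\dots,s_{2m+1}$ and edges $u_i=s_{i-1}s_i$.
For $1\leq i\leq2m$ add a \emph{leg}, which is a positive path $\{g_i,h_i\}$ with middle vertex $b_i$ and leaf $\ell_i$.
Its first edge $g_i$ starts at $s_0$ if $i\leq m$ and at $s_{2m+1}$ otherwise.
For $(i,j)\in J$ add the negative edge $\ell_i\ell_j$, whose terminal path in this tree is
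\[
D_{ij}=U\cup\{g_i,h_i,g_j,h_j\}.
\]
Arrange the $6m+1$ edges of the tree in the cyclic order
\begin{align}
u_1,\ g_1,\ h_1,\ u_2,\ g_2,\ h_2,\ \dots,\ u_{2m},\ g_{2m},\ h_{2m},\ u_{2m+1} \label{eq:order}
\end{align}
and join consecutive edges by wires of length six.
The wires from $u_i$ to $g_i$ and from $h_i$ to $u_{i+1}$ run between $s_i$ and $b_i$.
The wire from $g_i$ to $h_i$ is attached twice at $b_i$, and the wire from $u_{2m+1}$ to $u_1$ is attached at $s_{2m+1}$ and $s_0$.
The resulting signed graph $G_J$ has $42m+7$ positive edges.

\begin{lem}\label{lem:mni}
For every $J$, the graph $G_J^+$ is series-parallel and the clutter $\P(G_J)$ is MNI.
\end{lem}

Since $J$ is arbitrary, we obtain the following count.

\begin{thm}\label{thm:count}
Up to isomorphism, there are $2^{\Omega(n^2)}$ MNI clutters $\P(G)$ with at most $n$ elements and $G^+$ series-parallel.
The number of all path clutters with at most $n$ elements is $2^{O(n^2)}$.
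\end{thm}

\subsection{General Graphs}

The non-ideal instances of Theorem~\ref{thm:conp} come from long odd circuits, so their gap may be very close to one.
To obtain a large gap we use a different construction.
We build a signed graph that is always Mengerian, but that can serve as a positive edge if and only if a given formula is satisfiable.

Let $\varphi$ be a 3-CNF formula with variables $X_1,\dots,X_p$ and $q\geq1$ clauses.
The signed graph $B_\varphi$ has vertices $s=z_0,z_1,\dots,z_{p+q}=t$, and consecutive ones are joined by parallel positive paths of length two.
For $i\leq p$ there are two such paths from $z_{i-1}$ to $z_i$, with midpoints labeled $X_i$ and $\neg X_i$.
For $j\leq q$ there are three from $z_{p+j-1}$ to $z_{p+j}$, with midpoints labeled by the literals of the $j$-th clause.
A negative edge joins a variable midpoint to a clause midpoint whenever their labels are complementary.

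Call a positive $s$--$t$ path \emph{free} if it does not contain both ends of any negative edge.
An $s$--$t$ path selects a truth assignment and one literal of each clause, and it is free exactly when all selected literals are true.
Thus a free path exists if and only if $\varphi$ is satisfiable.
This is the usual encoding by forbidden pairs, cf.\ \citep{Gabow1976,Kolman2009}.
What matters here is that $\P(B_\varphi)$ is Mengerian for every $\varphi$, by Lemma~\ref{lem:cutvertex} with $z=z_p$.

For a signed graph $K$, let $K[\varphi]$ arise by replacing every positive edge $uv$ with a copy of $B_\varphi$ in which $s=u$ and $t=v$.
The negative edges of $K$ are kept.

\begin{lem}\label{lem:substitution}
Let $K$ be any signed graph.
\begin{enumerate}[(i)]
\item If $\varphi$ is unsatisfiable, then $\P(K[\varphi])$ is Mengerian.
\item If $\varphi$ is satisfiable, then $\P(K)$ is isomorphic to a minor of $\P(K[\varphi])$ and $\gap(K[\varphi])\geq\gap(K)$.
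\end{enumerate}
\end{lem}

Choosing for $K$ a signed graph with logarithmic gap gives our main result.

\begin{thm}\label{thm:gap}
Given a signed graph $G$ on $N$ vertices, it is NP-hard to distinguish between the cases
\begin{enumerate}[(i)]
\item $\P(G)$ is Mengerian,
\item $\gap(G)>\max\{1,\frac1{32}\log_2N\}$.
\end{enumerate}
\end{thm}

Unless $\mathrm{P}=\mathrm{NP}$, the best factor within which the gap can be approximated in polynomial time is therefore $\Theta(\log N)$.
For restricted positive subgraphs, the threshold is determined without any loss in the constant.
For a class $\G$ of graphs, let $\gamma(\G)=\sup\{\gap(G)\mid G^+\in\G\}$.

\begin{cor}\label{cor:classes}
Let $\G$ be closed under subdividing and doubling edges, and fix $1\leq\alpha<\gamma(\G)$.
Among signed graphs with $G^+\in\G$, it is NP-hard to distinguish those with $\P(G)$ Mengerian from those with $\gap(G)>\alpha$.
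\end{cor}

So if $\gamma(\G)$ is finite and $\mathrm{P}\neq\mathrm{NP}$, no polynomial algorithm achieves a better constant factor on $\G$ than the one that always returns $1$.
This applies to planar graphs and to series-parallel graphs, for which $16/7\leq\gamma(\G)<\infty$ \citep{Kalantarzadeh2025,Tardos1993}.

\begin{cor}\label{cor:triangle}
It is NP-hard to decide whether $\P(G)$ has a minor isomorphic to $\{\{1,2\},\{2,3\},\{1,3\}\}$, even if $G^+$ is series-parallel.
\end{cor}

\subsection{Discussion}

\citet{Lange2020} gives two reasons for preferring the flow clutter to the path clutter.
Our results make both of them quantitative.

i. The first reason is that strong minors of the flow clutter correspond to strong minors of the signed graph, which arise by deleting edges and contracting positive edges.
A fixed strong minor can be detected in polynomial time: one tries all choices of the surviving negative edges and solves a rooted minor problem in $G^+$ \citep{Robertson1995}.
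In contrast, Corollary~\ref{cor:triangle} shows that the path clutter of the smallest flow-star is NP-hard to detect.
The cause is that a terminal path disappears from $\P(G)$ when it contains a shorter one, whereas no circuit contains another.
Indeed, $K$ is a strong minor of $K[\varphi]$ whether or not $\varphi$ is satisfiable.
Accordingly, our theorems make no claim about the complexity of recognizing flow-partitionable signed graphs.

ii. The second reason is the number of forbidden minors.
Lange's lists for positive trees and positive circuits each have at most one entry of any given size.
Every list of non-ideal minors that characterizes ideal path clutters must contain all clutters $\P(G_J)$.
By Theorem~\ref{thm:count}, it has $2^{\Omega(n^2)}$ entries with at most $n$ elements.
The smallest members of $\P(G_J)$ form an odd hole that does not depend on $J$, so a classification of cores would not distinguish these entries.

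\section{Conclusion and Future Work}

We showed that an exact max-multiflow-min-multicut relation is coNP-complete to recognize, for positive bouquets and for planar signed graphs.
We also determined the number of forbidden minors up to the constant in the exponent, and the approximability of the gap up to a constant factor.
Two questions remain.
(i) The bouquets in Theorem~\ref{thm:conp} have many circuits. Can idealness of $\P(G)$ be decided in polynomial time if $G^+$ has a bounded number of circuits?
(ii) Corollary~\ref{cor:classes} restricts only the positive subgraph. Is there a constant $\alpha>1$ such that gap one is NP-hard to distinguish from gap at least $\alpha$ when the whole signed graph is planar?

\appendix

\section{Proofs}

\subsection{Section \ref{sec:clutters}}

\paragraph{Lemma \ref{lem:conp}}

\begin{proof}
Non-idealness is certified by a fractional vertex $x$ of the feasible region of \eqref{eq:lp}, together with $|E^+|$ linearly independent constraints that are tight at $x$.
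By Cramer's rule, $x$ has polynomial encoding length.
Its feasibility is checked by one shortest path computation for each negative edge.
\end{proof}

\paragraph{Lemma \ref{lem:cutvertex}}

\begin{proof}
Fix integer capacities $c$.
Make $G_1$ and $G_2$ disjoint by splitting $z$ into $z_1$ and $z_2$, and turn every negative edge into an arc of infinite capacity from $G_1$ to $G_2$.
A $z_1$--$z_2$ path in this network consists of a path from $z_1$ to some $u$ in $G_1$, an arc $uv$, and a path from $v$ to $z_2$ in $G_2$.
Its positive edges form a terminal path from $u$ through $z$ to $v$, and every terminal path arises in this way.
The cut around $z_1$ is finite, so a minimum cut consists of positive edges and is a multicut.
By the max-flow-min-cut theorem, there is an integer packing of $z_1$--$z_2$ paths of the same value.
Hence $\nu(c)=\tau(c)$.
\end{proof}

\paragraph{Lemma \ref{lem:wires}}

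\begin{proof}
The links and the terminal paths of $T$ are terminal paths of $G$.
It thus suffices to show that a terminal path $P$ of $G$ that contains no link is a terminal path of $T$.
Call the vertices of $T$ old and all others new.
A new vertex has exactly two positive edges, and they form a link.
So all inner vertices of $P$ are old.
Let $g$ be a negative edge between the ends of $P$.

If $g$ belongs to $T$, then all vertices of $P$ are old.
Every added positive edge has a new end, so $P$ is a terminal path of $T$.

Suppose $g=y_{-1}y_1$ for some wire.
The new vertex $y_2$ is neither an end nor an inner vertex of $P$, so $P$ leaves $y_1$ through $w_1$.
The rest of $P$ is a $y_0$--$y_{-1}$ path in the forest $T^+$ and hence equals $\{w_0\}$.
Then $P$ is a link, which is a contradiction.
The case $g=y_{k-1}y_{k+1}$ is symmetric.

Finally, suppose $g=y_{i-1}y_{i+1}$ with $1\leq i\leq k-1$.
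Since $k\geq5$, one end of $g$ is a vertex $y_j$ with $2\leq j\leq k-2$.
Both positive neighbors of $y_j$ are new, and neither is the other end of $g$.
So $P$ has a new inner vertex, which is again a contradiction.
\end{proof}

\subsection{Section \ref{sec:idealness}}

\paragraph{Lemma \ref{lem:paired}}

\begin{proof}
\citet{Kratochvil1991} proved that the following problem is NP-complete: given a drawing of a 3-regular graph in the plane, with its crossings, decide whether there is a circuit no two of whose edges cross.
Turn every crossing of such a drawing into a vertex of degree four and call the resulting plane graph $\Gamma_0$.
Call a circuit of $\Gamma_0$ \emph{straight} if it uses two opposite edges at every crossing vertex that it visits.
A circuit visits each vertex at most once, so the straight circuits correspond exactly to the noncrossing circuits of the drawing.

To obtain $\Gamma$, replace every edge of $\Gamma_0$ by a path $v_0v_1\dots v_5$, and add next to it a vertex $v^*$ adjacent to $v_2$ and $v_3$.
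Pair $v_2v_3$ with $v_2v^*$ and draw their curve inside the triangle.
At each crossing vertex, number the four incident paths in cyclic order.
For $i$ modulo four, pair the first edge of path $i$ with the second edge of path $i+1$, counted from the crossing, and draw their curve in the angle between these paths.
The pairs and the curves are disjoint and all degrees are in $\{2,3,4\}$, so this is a paired graph.

The added triangles are not admissible.
Every other circuit of $\Gamma$ arises from a circuit $Z$ of $\Gamma_0$ by choosing, for each edge of $Z$, one of the two routes from $v_2$ to $v_3$.
It is admissible if and only if $Z$ is straight.
Changing one route changes the parity of the length.
Hence $\Gamma$ has an admissible circuit of odd length if and only if $\Gamma_0$ has a straight circuit.
\end{proof}

\paragraph{Lemma \ref{lem:dichotomy}}

\begin{proof}
Every element of $\C=\C(\Gamma,\Pi)$ lies in exactly two members.
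Let $L$ be the graph whose vertices are the members and whose edges are the elements, each joining the two members that contain it.
Then $L$ contains a subdivision of $\Gamma$ with branch vertices $R_v$.
An unpaired edge of $\Gamma$ becomes a path of length $7$, and a paired edge $\varepsilon$ becomes a path of length $15$ with $R_\varepsilon$ as an inner vertex.
In particular, circuits of $\Gamma$ keep their parity.
The rest of $L$ consists of the vertices $S_\pi$ and $S'_\pi$ for $\pi=\{\varepsilon,\eta\}\in\Pi$, each adjacent to exactly $R_\varepsilon$ and $R_\eta$.

Suppose $\Gamma$ has an admissible circuit of odd length and let $Z$ be its subdivision in $L$.
Put $x_e=1/2$ on the edges of $Z$, put $x_e=0$ on all other edges with an end in $Z$, and put $x_e=1$ on the remaining edges.
Then $x(C)=1$ for all $C\in V(Z)$.
Every vertex $C$ outside $Z$ has a neighbor outside $Z$, and thus $x(C)\geq1$.
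For the vertices of the subdivision, this holds because they lie on a subdivided edge that $Z$ does not use.
For $S_\pi$ and $S'_\pi$ it holds by admissibility.
So $x\in\poly(\C)$.
Consider the face of $\poly(\C)$ defined by $x'(C)=1$ for $C\in V(Z)$ and by $x'_e=0$ whenever $x_e=0$.
It contains $x$, and each of its points satisfies $2x'(E(Z))=|V(Z)|$.
As $|V(Z)|$ is odd, the face has no integer point and $\C$ is non-ideal.

Now suppose that all admissible circuits have even length, and fix integer capacities $c$.
Among the maximum multiflows on the members of $\C$, choose one with the least total weight on the members $R_\varepsilon$ of paired edges.
For $\pi=\{\varepsilon,\eta\}$ we have
\[
\one_{S_\pi}+\one_{S'_\pi}\leq\one_{R_\varepsilon}+\one_{R_\eta}.
\]
If both $R_\varepsilon$ and $R_\eta$ had positive weight, we could move a small equal amount from them to $S_\pi$ and $S'_\pi$, contrary to our choice.
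So for each pair we can remove one of the vertices $R_\varepsilon,R_\eta$ from $L$ such that the multiflow is supported on the remaining graph $L'$.

In $L'$ the vertices $S_\pi$ and $S'_\pi$ have degree one.
Every circuit of $L'$ is therefore the subdivision of an admissible circuit, and $L'$ is bipartite.
The incidence matrix of the members in $V(L')$ is the incidence matrix of $L'$ with additional columns that contain at most a single one.
It is thus totally unimodular, and there is an integer multiflow of value $\tau^*(c)$ on these members.
Hence $\nu(c)=\tau^*(c)$ for all $c$, and $\C$ is Mengerian.
\end{proof}

\paragraph{Theorem \ref{thm:conp}}

\begin{proof}
All members of $\C(\Gamma,\Pi)$ have at most four elements.
By Lemmas~\ref{lem:conp}, \ref{lem:paired} and \ref{lem:dichotomy}, it remains to realize this clutter in each class.
Both realizations below take polynomial time.

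(i) Before adding the wires, identify the centers of all pieces to one vertex $z$.
The positive subgraph becomes a tree made of paths of length at most two that start at $z$, and the terminal paths do not change.
Each port carries exactly one wire.
If the port is incident with $z$, attach the wire at $z$.
Otherwise the port ends in a leaf, and we attach the wire at that leaf.
All vertices other than $z$ then have at most two positive edges, so $G^+$ is a bouquet.
By Lemma~\ref{lem:wires}, we have $\P(G)=\C(\Gamma,\Pi)$.

(ii) Keep the pieces disjoint.
Each piece, including its negative edges, can be drawn in a disk with all ports on the boundary.
Indeed, the piece for a vertex is a circuit.
In the piece for a pair, the ports $a_1,a_2,a_3,a_4$ alternate with the negative edges along a circuit, and the center is placed inside it.

In the drawing of $\Gamma$, choose a small disk around each vertex and a thin disk around the curve of each pair $\{\varepsilon,\eta\}$.
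The four edge segments that leave the latter disk belong, in cyclic order, to $\varepsilon,\varepsilon,\eta,\eta$.
This agrees with the order of the ports of $R_\varepsilon$ and $R_\eta$.
Draw each piece in its disk and assign its ports to the leaving segments in cyclic order.
Thicken the segments between the disks to internally disjoint strips, each of which has two ports $e,f$ as its short sides.
The strips correspond bijectively to the wires.

Consider a strip whose wire has length $k$.
Name the ends of $e$ arbitrarily $y_{-1}$ and $y_0$.
Place the vertices $y_i$ with even index in order on the long side that starts at $y_0$, and those with odd index on the other long side.
This determines which end of $f$ is $y_k$, and we attach the wire there.
The positive edges of the wire zigzag across the strip and its negative edges run along the long sides, as in Figure~\ref{fig:gadgets}~(a).
So $G$ is planar, and $\P(G)=\C(\Gamma,\Pi)$ by Lemma~\ref{lem:wires}.
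\end{proof}

\paragraph{Lemma \ref{lem:mni}}

\begin{proof}
Suppressing vertices of degree two and removing loops, parallel edges and pendant edges does not affect the existence of a $K_4$ minor.
These operations reduce $G_J^+$ to the circuit $s_0s_1\dots s_{2m+1}$ with the chords $s_0s_i$ for $2\leq i\leq m$ and $s_is_{2m+1}$ for $m<i<2m$.
This graph is outerplanar, so $G_J^+$ is series-parallel.

By Lemma~\ref{lem:wires}, the clutter $\C=\P(G_J)$ consists of the links and the sets $D_{ij}$ with $(i,j)\in J$.
The links are the edges of a circuit $O$ whose vertices are all $n=42m+7$ elements.
Consecutive elements of \eqref{eq:order} are at distance $7$ on $O$.
Hence the elements of each $D_{ij}$ divide $O$ into arcs of length $7$ or $21$.
As $n$ is odd, $\frac12\one$ is the only vector for which all links are tight, and it is a vertex of $\poly(\C)$.

We claim that every other vertex $x$ of $\poly(\C)$ is integral.
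The links that are tight at $x$ form a proper subgraph of $O$.
Its components are paths, possibly single elements, which we call \emph{segments}.
Let
\[
Q=\{x'\in[0,1]^n\mid x'(C)=1\text{ for all links $C$ tight at $x$},\ x'(D_{ij})\geq1\text{ for all }(i,j)\in J\}.
\]
Vertices of $\poly(\C)$ lie in the unit cube, so $x\in Q$.
Every constraint of $\poly(\C)$ that is tight at $x$ occurs in the description of $Q$, so $x$ is a vertex of $Q$.
It suffices to show that $Q$ is integral.

The equations say that the coordinates along each segment alternate between two values $\lambda$ and $1-\lambda$.
Call $D_{ij}$ \emph{scattered} if its elements lie in distinct segments.
If $D_{ij}$ is not scattered, then some segment contains one of the arcs into which $D_{ij}$ divides $O$.
This arc has odd length, so the coordinates at its ends sum to one.
The inequality for $D_{ij}$ thus follows from the equations and nonnegativity, and we drop it.

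Let $W$ be the union of the scattered sets.
We show that the elements of $W$ lie in distinct segments.
If $W$ is nonempty, it consists of $U$ and some complete legs.
In \eqref{eq:order}, different legs are separated by elements of $U$.
So any two elements that are consecutive in the cyclic order of $W$ belong to a common scattered set and lie in distinct segments.
A segment with two elements of $W$ would contain two consecutive ones, so there is no such segment.

Now parametrize each segment by one of its coordinates, choosing its element of $W$ if it has one.
In these parameters, $Q$ is the unit cube intersected with the inequalities $x'(D_{ij})\geq1$ of the scattered sets.
Orient the tree formed by $U$ and the legs from the leaves $\ell_1,\dots,\ell_m$ towards the leaves $\ell_{m+1},\dots,\ell_{2m}$.
Then every $D_{ij}$ is a directed path, so the constraint matrix is the transpose of a network matrix and is totally unimodular.
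This proves that $Q$ is integral, and the claim follows.

Finally, let $e$ be any element.
The polyhedron $\poly(\C/e)$ is the face $x_e=0$ of $\poly(\C)$.
It does not contain $\frac12\one$ and is therefore integral.
The polyhedron $\poly(\C\backslash e)$ is the projection of $\poly(\C)$ along $e$, and each of its vertices is the image of a vertex of $\poly(\C)$.
At the image of $\frac12\one$, only the $n-2$ links that avoid $e$ are tight, while the dimension is $n-1$.
So this image is not a vertex, and $\poly(\C\backslash e)$ is integral.
Hence $\C$ is MNI.
\end{proof}

\paragraph{Theorem \ref{thm:count}}

\begin{proof}
For $n\geq49$ let $m=\lfloor(n-7)/42\rfloor$.
By Lemma~\ref{lem:mni}, the $2^{m^2}$ choices of $J$ give distinct MNI clutters with the same elements and the same links.
An isomorphism between two of them preserves the members of size two, so it is one of the at most $2n$ automorphisms of the circuit $O$.
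There are thus at least $2^{m^2}/(2n)$ isomorphism classes.

Conversely, vertices without positive edges and repeated negative edges do not affect the path clutter.
So every path clutter with at most $n$ elements comes from a signed graph on $2n$ vertices with a simple negative subgraph.
There are $2^{O(n\log n)}$ choices for the positive edges and at most $2^{2n^2}$ for the negative edges.
\end{proof}

\paragraph{Lemma \ref{lem:substitution}}

\begin{proof}
(i) Let $P$ be a member of $\P(K[\varphi])$.
Suppose $P$ visits at least two vertices of $K$, and take two that are consecutive along $P$.
Between them, $P$ is an $s$--$t$ path in a copy of $B_\varphi$.
Since $\varphi$ is unsatisfiable, this path is not free, so two of its midpoints are joined by a negative edge.
The subpath between these midpoints is a terminal path properly contained in $P$, which contradicts minimality.

So $P$ visits at most one vertex of $K$.
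In particular, its ends are not joined by a negative edge of $K$, and they are thus midpoints in the same copy of $B_\varphi$.
To leave this copy and return, $P$ would have to visit both $s$ and $t$.
Hence $P$ lies in the copy.
It follows that $\P(K[\varphi])$ is the union of the path clutters of the copies.
These have disjoint sets of elements and are Mengerian by Lemma~\ref{lem:cutvertex}.
Both $\nu$ and $\tau$ add up over the copies, so $\P(K[\varphi])$ is Mengerian.

(ii) For every positive edge $e$ of $K$, choose a free path $Q_e$ in its copy of $B_\varphi$.
Delete all positive edges outside these paths.
What remains of the positive subgraph is a subdivision of $K^+$ together with isolated midpoints.
Since the paths are free, every negative edge of a copy has an isolated midpoint as one of its ends.
The remaining terminal paths are therefore exactly the subdivided terminal paths of $K$.
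Contracting all but one edge of each $Q_e$ gives a minor isomorphic to $\P(K)$.

Given capacities $c$ for $K$, give capacity $c_e$ to every edge of $Q_e$ and capacity zero to all other positive edges.
Edges of capacity zero carry no flow and can be added to a multicut at no cost.
Subdividing an edge changes neither $\tau$ nor $\tau^*$.
So both values are the same as for $K$ and $c$, and $\gap(K[\varphi])\geq\gap(K)$.
\end{proof}

\paragraph{Theorem \ref{thm:gap}}

\begin{proof}
We reduce from 3-SAT.
Given $\varphi$, let $r\geq3$ be the least integer such that $n=2\cdot64^r$ is at least the number of vertices of $B_\varphi$.
Then $n$ is linear in the size of $\varphi$.
For $K$ we take a standard gap instance of large girth, similar to the expander instance of \citet{Garg1996}.
We include its construction to show that it takes polynomial time.

Start with $n$ isolated vertices and add $2n$ positive edges one at a time, keeping all degrees at most $8$ and all circuits longer than $2r$.
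While there are fewer than $2n$ edges, fewer than $n/2$ vertices have degree $8$.
Choose a vertex $u$ of smaller degree.
At most $\sum_{i=0}^{2r-1}8^i<n/2$ vertices are within distance $2r-1$ of $u$.
So some vertex $v$ has degree less than $8$ and distance at least $2r$ from $u$, and we add the edge $uv$.
Let $K^+$ be the final graph, and join any two vertices at distance at least $r$ in $K^+$ by a negative edge.

Consider unit capacities on $K$.
The vector $\frac1r\one$ is feasible for \eqref{eq:lp}, so $\tau^*\leq2n/r$.
Suppose a multicut is disjoint from a circuit $Z$ of $K^+$, and let $u$ be a vertex of $Z$.
No vertex of $Z$ is joined to $u$ by a negative edge, so all of them are within distance $r-1$ of $u$.
Some edge of $Z$ is not in a fixed breadth-first search tree of $K^+$ rooted at $u$.
It closes a circuit of length at most $2r-1$ with that tree, which is impossible.
Hence removing a multicut leaves a forest, and $\tau\geq2n-(n-1)>n$.
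This gives $\gap(K)>r/2$.

The signed graph $G=K[\varphi]$ is computed in polynomial time and has
\[
N\leq n+2n\cdot n\leq12\cdot2^{12r}\leq2^{16r}
\]
vertices.
If $\varphi$ is unsatisfiable, then $\P(G)$ is Mengerian by Lemma~\ref{lem:substitution}.
Otherwise the same lemma yields $\gap(G)>r/2\geq\max\{1,\frac1{32}\log_2N\}$.
\end{proof}

\paragraph{Corollary \ref{cor:classes}}

\begin{proof}
Fix a signed graph $K$ with $K^+\in\G$ and $\gap(K)>\alpha$.
The positive subgraph of $K[\varphi]$ arises from $K^+$ by subdividing and doubling edges, so it belongs to $\G$.
By Lemma~\ref{lem:substitution}, the map $\varphi\mapsto K[\varphi]$ is the required reduction from 3-SAT.
\end{proof}

\paragraph{Corollary \ref{cor:triangle}}

\begin{proof}
Let $K$ consist of a positive star with three leaves and a negative triangle on these leaves.
Then $\P(K)$ is the clutter in the statement and is non-ideal.
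The positive subgraph of $K[\varphi]$ is series-parallel.
If $\varphi$ is satisfiable, then $\P(K[\varphi])$ has this minor by Lemma~\ref{lem:substitution}.
Otherwise it is Mengerian and has no non-ideal minor.
\end{proof}

\end{document}
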